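# A Dimension-Free Bound for the Global Solution of Randomly Perturbed Nonconvex Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized branch and bound algorithm for nonconvex quadratically constrained quadratic programs over an arbitrary polytope. We analyze it when the linear objective coefficients carry independent Gaussian noise of standard deviation $\sigma$. With probability $1-\eta$ it returns an exactly feasible $\epsilon$-optimal solution, or detects infeasibility, after a number of convex subproblems that is polynomial in the number of digits of accuracy, in $1/\eta$, and in the Wills functional of $\Lambda Y/\sigma$. Here $Y$ is the image of the polytope under a matrix that convexifies all the quadratic forms. The number $\Lambda$ is an assumed bound on the sensitivity of the optimal value to the right-hand sides. It equals 1 without quadratic constraints, and an explicit value holds with high probability if the right-hand sides are randomly shifted. For linearly constrained problems the count is polynomial in $1/\sigma$ and the scale of the data when the number of negative eigenvalues is fixed. It grows as $\exp(O(\sqrt n/\sigma))$ for polytopes in the unit cube and matrices with entries at most $1/n$ in absolute value. Under the randomized exponential time hypothesis the exponent $\sqrt n$ is optimal up to logarithmic factors. In an oracle model with a general convex part, the logarithm of the Wills functional is the right exponent for every rational polytope $Y$, up to a logarithmic factor.

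**Key words:** Quadratic constraints, branch and bound, smoothed analysis, cluster problem, intrinsic volumes, global optimization.

## 1. Introduction

Blending, circuit layout and modular design all lead to models in which products of variables occur in the constraints. The cost coefficients in such models are prices or estimates and are seldom known to many digits. It is therefore reasonable to ask what global optimization costs when these coefficients are slightly random. This is the point of view of smoothed analysis [25].

Al-Khayyal, Larsen and Van Voorhis [1] solve such models by introducing auxiliary variables $y^p=Q^px$, linearizing the products $x_jy^p_j$, and subdividing a rectangle. They leave two matters open. Their experiments do not settle how the work grows with the dimension. Their solutions may also be slightly infeasible, and they ask how feasible ones can be obtained. Tuy and Hoai-Phuong [26] later gave a method that produces feasible points. Studies of the cluster problem [11, 30] show that, with second order relaxations, the number of boxes of a given size near a nondegenerate minimizer stays bounded. These estimates depend on the unknown curvature at the minimizer and are in general exponential in the dimension.

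We study the program

$$
(GQP)\qquad
\begin{aligned}
\min\ & f_0(x)=x^TQ^0x+c^Tx\\
\text{s.t. }& f_p(x)=x^TQ^px+(c^p)^Tx-b^p\le 0, \quad p=1,\dots,P,\\
& x\in S,
\end{aligned}
$$

where $S\subset\mathbb R^n$ is a nonempty polytope and the $Q^p$ are symmetric. We take $c=\bar c+\sigma g$, where $g$ always denotes a standard Gaussian vector. The other data are arbitrary and are fixed before $g$ is drawn. All statements about optimality refer to the perturbed problem.

Even with $P=0$ and one negative eigenvalue, GQP is NP-hard [24]. With $d$ negative eigenvalues, the approximation algorithms of Vavasis [27] and Del Pia [8] solve a number of convex subproblems that grows like $\epsilon^{-d/2}$. Algebraic methods are exact but take $m^{O(n)}$ operations for $m$ constraints [5]. For dense problems there are approximation schemes that are exponential in the reciprocal of the relative error [4]. Polynomial bounds under randomness are known for certain binary programs [6, 9], and for quasi-concave functions of fixed rank over suitable integral polytopes [16].

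In this paper we show that one geometric quantity bounds the smoothed cost of GQP at every accuracy. It is the Wills functional $W$ of a set $Y$, which can be taken to be the range of the auxiliary variables of [1]. Theorem 1 states that the set of near-optimal points, magnified to its natural scale, has an expected Wills functional controlled by that of $Y/\sigma$. This needs no nondegeneracy assumption and contains no factor depending on $n$.

Theorem 2 turns this inequality into an algorithm. If the optimal value has sensitivity at most $\Lambda$ to the right-hand sides, then with probability $1-\eta$ it needs only

$$
\bigl(W(\Lambda Y/\sigma)\,T/\eta\bigr)^{O(1)}
$$

convex programs, where $T$ is logarithmic in $1/\epsilon$. Every solution it reports is exactly feasible. In particular, dense quadratic programs with any number of linear constraints need only $2^{O(\sqrt n)}T^{O(1)}$ convex programs for fixed $\sigma$ and $\eta$. We know of no earlier subexponential bound for this class at high accuracy.

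Section 2 constructs the relaxation and defines $\Lambda$. Section 3 proves the inequality for near-optimal sets. Section 4 states and analyzes the algorithm, and Section 5 evaluates the bound on three classes of problems. Section 6 gives two lower bounds.

## 2. A Convex Relaxation

Fix a positive semidefinite matrix $D$ with $Q^p+D\succeq0$ for $p=0,\dots,P$. Put

$$
V=D^{1/2},\qquad \|x\|_D=\|Vx\|,\qquad Y=DS,
$$

where $\|\cdot\|$ is the Euclidean norm.

Because the matrix square root is monotone, $D=(\sum_p(Q^p)^2)^{1/2}$ is one valid choice. Then $\|Dx\|^2=\sum_p\|Q^px\|^2$, so $Y$ is congruent to $\{(Q^0x,\dots,Q^Px):x\in S\}$. A more economical choice is

$$
D=\Bigl(\sum_{p=0}^P (Q^p_-)^2\Bigr)^{1/2}, \tag{1}
$$

where $Q^p_-\succeq0$ is the negative part of $Q^p$. Its rank is at most the total number of negative eigenvalues, and $\|D\|_F^2\le\sum_p\|Q^p\|_F^2$.

For $z\in S$ the functions

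$$
f_p^z(x)=f_p(x)+\|x-z\|_D^2,\qquad p=0,\dots,P,
$$

are convex. We always have $f_p\le f_p^z$, and we have $f_p^z-r^2\le f_p$ wherever $\|x-z\|_D\le r$. Thus the same functions give an inner approximation, as in [17], and a relaxation, as in [3].

To compare the two, put

$$
F(a)=\{x\in S: f_p(x)\le a,\ p=1,\dots,P\},\qquad v(a)=\min_{F(a)}f_0,
$$

with the convention $v(a)=1+\max_Sf_0$ if $F(a)$ is empty. We call the instance *$\Lambda$-stable*, where $\Lambda\ge1$, if

$$
v(-a)-v(a)\le 2(\Lambda-1)a\qquad\text{for all }a>0. \tag{2}
$$

If $P=0$, every instance is 1-stable. In general, stability follows from a random shift of the right-hand sides.

LEMMA 1. *Let $b^p=\bar b^p+\beta$ for all $p$, where $\beta$ is independent of $c$ and has density at most $1/\tau$. Let $\omega=\mathbb E(\max_Sf_0-\min_Sf_0)$. With probability at least $1-\eta$ the instance is $\Lambda$-stable for $\Lambda=1+3(1+\omega)/(\tau\eta)$.*

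*Proof.* Fix $c$, and let $\bar v$ be the value function for $\beta=0$, so that $v(a)=\bar v(a+\beta)$. The function $\bar v$ is nonincreasing. Its Stieltjes measure $\mu=-d\bar v$ has total mass at most $1+\max_Sf_0-\min_Sf_0$. If (2) fails, then $\mu([\beta-a,\beta+a])/(2a)>\Lambda-1$ for some $a>0$. By the Hardy–Littlewood maximal inequality, such $\beta$ form a set of length at most $3\mu(\mathbb R)/(\Lambda-1)$. Divide by $\tau$ and average over $c$. q.e.d.

REMARK. Sections 2–4 use only that $S$ is compact and convex and that each $f_p(x)+x^TDx$ is convex. The functions need not be quadratic.

## 3. The Size of the Near-Optimal Set

For a nonempty compact set $K\subset\mathbb R^n$, the *Gaussian width* and the *Wills functional* are

$$
w(K)=\mathbb E\max_{y\in K}g^Ty,\qquad
W(K)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(u,K)^2/2}\,du .
$$

If $\gamma_\rho$ is the density of $N(0,\rho^2I)$, then

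$$
W(K/\rho)=\int\max_{y\in K}\gamma_\rho(u-y)\,du. \tag{3}
$$

The functional $W$ is at least 1, monotone, and subadditive under unions. It is unchanged by congruences and by enlarging the ambient space. For convex $K$ it equals $\sum_j(2\pi)^{-j/2}V_j(K)$, where the $V_j$ are the intrinsic volumes [14]. We will use the inequality of McMullen [18] and Vitale [29],

$$
W(K)\le e^{w(K)}. \tag{4}
$$

The next lemma collects facts of a known kind; see [2] and Mourtada [21].

LEMMA 2.

(a) *If $K$ is convex and $\lambda\ge1$, then $W(\lambda K)\le W(K)^\lambda$.*

(b) *If $K$ has diameter $R$ and lies in an affine space of dimension $d\ge1$, then $W(K)\le(e+2eR/\sqrt d)^d$.*

(c) *If $K$ lies in a ball of radius $R$, then $w(K)\le\ln W(K)+R^2/2$.*

(d) *If $K$ contains $m$ points at mutual distances at least $h$, and $m\le e^{h^2/8}$, then $m\le2W(K)$.*

*Proof.* (a) The function $\operatorname{dist}(u,\lambda K)^2$ is jointly convex in $u$ and $\lambda\ge0$. By Prékopa's theorem, $\ln W(\lambda K)$ is concave in $\lambda$. It vanishes at $\lambda=0$.

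(b) Cover $K$ by at most $(1+2R/\sqrt d)^d$ balls of dimension $d$ and radius $\sqrt d$. Each has Gaussian width at most $d$. Now use (4).

(c) Center the ball at 0. Then $W(K)=\mathbb E\exp\max_{y\in K}(g^Ty-\|y\|^2/2)$, and Jensen's inequality applies.

(d) Let the points be $y_1,\dots,y_m$. The vector $y_i+g$ is closer to a given $y_j\ne y_i$ than to $y_i$ with probability at most $\frac12e^{-h^2/8}$. So the Voronoi cell of each $y_i$ contributes at least $\frac12$ to the integral (3) with $\rho=1$. q.e.d.

The following inequality is the basis of our analysis.

THEOREM 1. *Let $F\subseteq S$ be nonempty and compact, and let $f$ be continuous on $F$. For $\Delta\ge0$ put*

$$
\phi(c)=\min_{x\in F}\,(f(x)+c^Tx),\qquad X(c)=\{x\in F:f(x)+c^Tx\le\phi(c)+\Delta\}.
$$

*If $c=\bar c+\sigma g$, then for all $\rho,s>0$,*

$$
\mathbb E\,W\bigl(VX(c)/\rho\bigr)\le \exp\Bigl(\frac{\Delta}{s\rho^2}\Bigr)\,W(sY/\sigma).
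$$

*Proof.* Use (3) and, for each fixed $u$, substitute $c=a+sVu$. The left side becomes

$$
\iint\gamma_\sigma(a+sVu-\bar c)\max_{x\in X(a+sVu)}\gamma_\rho(u-Vx)\,du\,da. \tag{5}
$$

Fix $a$. Since $\phi$ is finite and concave, the function $\phi(a+sVu)-s\|u\|^2/2$ has a unique maximizer $u_0=u_0(a)$, which is continuous in $a$. Put $c_0=a+sVu_0$. The optimality condition says that $u_0=Vx_0$ for some supergradient $x_0$ of $\phi$ at $c_0$. All supergradients of $\phi$ lie in the convex hull of $F$. Hence $x_0\in S$ and

$$
Vu_0=Dx_0\in Y. \tag{6}
$$

Now let $c=a+sVu$ and $x\in X(c)$. Then

$$
\phi(c_0)\le f(x)+c_0^Tx\le\phi(c)+\Delta+(c_0-c)^Tx,\qquad
\phi(c)\le\phi(c_0)+(c-c_0)^Tx_0 .
$$

Adding these gives $(c-c_0)^T(x-x_0)\le\Delta$, that is, $s(u-u_0)^T(Vx-u_0)\le\Delta$. Therefore

$$
\|u-Vx\|^2\ \ge\ \|u-u_0\|^2-2(u-u_0)^T(Vx-u_0)\ \ge\ \|u-u_0\|^2-2\Delta/s .
$$

So the maximum in (5) is at most $e^{\Delta/(s\rho^2)}\gamma_\rho(u-u_0)$.

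Write $u=u_0+t$ and use (6). Then (5) is at most

$$
e^{\Delta/(s\rho^2)}\int\gamma_\rho(t)\int\max_{y\in Y}\gamma_\sigma(a+sVt-\bar c+sy)\,da\,dt .
$$

By (3), the inner integral equals $W(sY/\sigma)$ for every $t$. q.e.d.

REMARK. The passage from $a$ to $(c_0,x_0)$ is Minty's parametrization of a monotone operator [20]. For 0/1 problems, a related change of variables with disjoint translates of the optimality cones appears in [13]. The Gaussian width of a set of gradients was used as a measure of complexity, for a different purpose, by Eldan [12].

## 4. A Branch and Bound Algorithm

Bisecting all coordinates of a cell creates $2^n$ descendants. We branch instead by projecting Gaussian points onto the relaxed region. The analysis combines the basic inequality of least squares estimation with a Gaussian change of measure.

LEMMA 3. *Let $K\subseteq K'$ be nonempty compact sets, with $K$ in the ball of radius $r$ about 0. Let $\hat w\ge\max\{w(K'),r\}$ and put*

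$$
\zeta=\frac{r^2}{2048\,\hat w},\qquad q=\tfrac14e^{-r^2/\zeta^2}. \tag{7}
$$

*Call $\hat y\in K'$ an approximate projection of $u$ if $\|u-\hat y\|^2\le\operatorname{dist}(u,K)^2+r^2/512$.*

(a) *$K$ is covered by at most $1/q$ balls of radius $r/8$ with centers in $K$.*

(b) *Draw $\lceil(\ell+\ln(1/q))/q\rceil$ independent points from $N(0,\zeta^2I)$. With probability at least $1-e^{-\ell}$, however their approximate projections are chosen, every point of $K$ is within $r/4$ of one of them.*

*Proof.* For $y\in K$ let

$$
E_y=\Bigl\{u:\max_{y'\in K'}(u-y)^T(y'-y)\le r^2/1024\Bigr\}.
$$

If $u\in E_y$ and $\hat y$ is an approximate projection of $u$, then

$$
\|\hat y-y\|^2\le2(u-y)^T(\hat y-y)+r^2/512\le(r/16)^2 .
$$

For $u\sim N(y,\zeta^2I)$, the maximum defining $E_y$ is nonnegative and has mean $\zeta w(K')\le r^2/2048$. So $E_y$ has probability at least $\frac12$ under this law. Its likelihood ratio with respect to $N(0,\zeta^2I)$ has second moment $e^{\|y\|^2/\zeta^2}$. By Cauchy–Schwarz, $E_y$ has probability at least $q$ under $N(0,\zeta^2I)$.

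Take a maximal subset of $K$ with mutual distances greater than $r/8$. The corresponding sets $E_y$ are disjoint, so there are at most $1/q$ of them. This proves (a). With probability at least $1-e^{-\ell}$ each of them contains a sample point. Since $r/8+r/16<r/4$, this proves (b). q.e.d.

The algorithm works in rounds. It keeps a radius $r$, a set LIST of centers, and an incumbent $x^*$ of value $U$. For a center $z$ and $j=1,2,3$, define the convex sets

$$
R_z^j=\{x\in S:\ \|x-z\|_D^2\le jr^2,\ \ f_0^z(x)\le U+jr^2,\ \ f_p^z(x)\le jr^2\ (p\ge1)\}
$$

and $K_z^j=V(R_z^j-z)$.

The subproblems need not be solved exactly. To *solve* a convex program means either to report correctly that it is infeasible, or to return a point of $S$ that satisfies the nonlinear constraints and attains the optimal value, both up to $r^2/512$. The ellipsoid method does this with effort polynomial in the size of the data and the number of digits required [22]. A point returned for $R_z^j$ lies in $R_z^{j+1}$.

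The input includes $\epsilon,\eta\in(0,1)$, a point $z_0\in S$, and a number $r_0\ge1$ with $\|x-z_0\|_D\le r_0$ on $S$. Neither $\sigma$ nor $\Lambda$ is needed.

1. Put $r:=r_0$, LIST $:=\{z_0\}$, $U:=\infty$ and $i:=0$.
2. For each $z$ in LIST, solve $\min\{f_0^z(x):x\in S,\ f_p^z(x)\le-r^2\ (p\ge1)\}$. If a point $x$ is returned and $f_0(x)<U$, put $x^*:=x$ and $U:=f_0(x)$.
3. For each $z$ in LIST, minimize $f_0^z$ over $R_z^1$, and delete $z$ if infeasibility is reported. If LIST is empty, STOP and report that GQP is infeasible. Otherwise let $L$ be the smallest returned value minus $2r^2$. If $U-L\le\epsilon$, STOP and return $x^*$.
4. For each $z$ in LIST, put $i:=i+1$ and $\ell:=\lceil\ln(10i^2/\eta)\rceil$, and do the following.

   (a) For each of $\ell$ new standard Gaussian vectors $g$, maximize $r\,g^TV(x-z)$ over $R_z^2$. Let $\bar w$ be the average of $g^TV(x-z)$ at the returned points. Put $\hat w:=\max\{r,\bar w+4r\}$.

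   (b) With $\zeta$ and $q$ from (7), draw points $u$ as in Lemma 3(b). For each one, minimize $\|u-V(x-z)\|^2$ over $R_z^1$.
5. Replace LIST by a maximal subset of the points returned in Step 4(b) whose mutual $D$-distances exceed $r/4$. Put $r:=r/2$ and go to Step 2.

THEOREM 2. *There is an absolute constant $C$ such that the following hold.*

(a) *On every instance, every incumbent is feasible in GQP. The probability that the algorithm wrongly reports infeasibility, or returns a point that is not $\epsilon$-optimal, is at most $\eta/2$.*

(b) *Let $c=\bar c+\sigma g$, fix $\Lambda\ge1$, and put $T=\lceil\log_2(4\Lambda r_0^2/\epsilon)\rceil$. Outside an event of probability at most $\eta$, if the instance is $\Lambda$-stable, then the algorithm stops with a correct answer after at most $T$ rounds and at most*

$$
\bigl(W(\Lambda Y/\sigma)\,T/\eta\bigr)^{C} \tag{8}
$$

*convex programs.*

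*Proof.* (a) A point returned in Step 2 has $f_p\le f_p^z<0$ for $p\ge1$, so it is feasible.

Call a pass through Step 4 *successful* if

$$
w(K_z^2)\le\hat w\le w(K_z^3)+7r \tag{9}
$$

and every point of $R_z^1$ is within $D$-distance $r/4$ of a point returned in Step 4(b).

The set $R_z^2$ is nonempty, since $z$ survived Step 3. Each term of $\bar w$ lies between $\max_{K_z^2}g^Ty-r$ and $\max_{K_z^3}g^Ty$. Both maxima are $2r$-Lipschitz in $g$. By Gaussian concentration [28], the average of $\ell$ copies of either deviates from its mean by more than $3r$ in a given direction with probability at most $e^{-\ell}$. So (9) fails with probability at most $2e^{-\ell}$. If $R_z^1$ is nonempty, apply Lemma 3 with $K=K_z^1$ and $K'=K_z^2$. It follows that, given the past, a pass fails with probability at most $3e^{-\ell}$. Summing over $i$, all passes succeed with probability at least $1-\eta/2$. Assume from now on that they do.

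We claim that in every round,

$$
\text{each feasible }x\text{ with }f_0(x)\le U\text{ has }\|x-z\|_D\le r\text{ for some }z\text{ in LIST.} \tag{10}
$$

This holds initially, and $U$ never increases. A point $x$ as in (10) lies in $R_z^1$, so $z$ is not deleted. The point is within $r/4$ of a point returned in Step 4(b), and hence within $r/2$ of a new center. This proves (10).

If LIST becomes empty in Step 3, then by (10) there is no incumbent. So $U=\infty$, and (10) shows that GQP is infeasible. If the algorithm returns $x^*$, apply (10) to an optimal solution $x$. This gives

$$
L\le f_0^z(x)+r^2/512-2r^2\le f_0(x),
$$

so $x^*$ is $\epsilon$-optimal.

(b) Suppose also that the instance is $\Lambda$-stable. We first show that after Step 2,

$$
U\le v(-2r^2)+2r^2\qquad\text{if }F(-2r^2)\ne\emptyset. \tag{11}
$$

Let $x$ attain $v(-2r^2)$. If $f_0(x)>U$, there is nothing to prove. Otherwise (10) gives a center $z$ with $f_p^z(x)\le-r^2$ for $p\ge1$ and $f_0^z(x)\le f_0(x)+r^2$. The point returned for this $z$ yields (11).

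Next we bound the number of rounds. Suppose $4\Lambda r^2\le\epsilon$ and LIST is nonempty after the deletions in Step 3. The points returned in that step lie in $F(2r^2)$, so $L\ge v(2r^2)-2r^2$. By (2), $v(-2r^2)<v(2r^2)+1\le1+\max_Sf_0$, so $F(-2r^2)$ is nonempty. Then (11) and (2) give $U-L\le4\Lambda r^2\le\epsilon$. Hence there are at most $T$ rounds.

Every $x\in R_z^3$ lies in $F(3r^2)$ and satisfies $f_0(x)\le v(-2r^2)+5r^2$. This follows from (11) if $F(-2r^2)$ is nonempty, and from our convention for $v$ otherwise. Since $v(-2r^2)\le v(-3r^2)$, condition (2) gives

$$
R_z^3\subseteq X_r:=\{x\in F(3r^2):f_0(x)\le v(3r^2)+6\Lambda r^2\}. \tag{12}
$$

The set $F(3r^2)$ does not depend on $c$. If it is empty, the algorithm stops in Step 3. Otherwise we apply Theorem 1 to it, with

$$
\Delta=6\Lambda r^2,\qquad s=6144\Lambda,\qquad k=\ln\frac{2T\,W(sY/\sigma)}{\eta},\qquad\rho=\frac r{32\sqrt k}.
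$$

Here $k>1$ and $\Delta/(s\rho^2)=k$. By Markov's inequality,

$$
W(VX_r/\rho)\le e^{2k} \tag{13}
$$

fails with probability at most $\eta/(2T)$. So (13) holds for all of the first $T$ radii, outside an event of probability at most $\eta/2$.

The centers chosen in Step 5 lie in $X_r$. Their images in $VX_r/\rho$ are more than $8\sqrt k$ apart. If there were $\lfloor2e^{2k}\rfloor+1\le e^{8k}$ of them, Lemma 2(d) would contradict (13). So LIST never has more than $2e^{2k}$ elements. In particular $i\le2Te^{2k}$ and $\ell=O(k)$ throughout.

The set $K_z^3/\rho$ lies in a ball of radius $64\sqrt k$ and, by (12), in a translate of $VX_r/\rho$. Lemma 2(c) and (13) give

$$
w(K_z^3)\le2050\,k\rho\le65\,r\sqrt k.
$$

By (9) and (7), $1/q=e^{O(k)}$. So the total number of convex programs is $e^{O(k)}$. Finally, $W(sY/\sigma)\le W(\Lambda Y/\sigma)^{6144}$ by Lemma 2(a), which gives (8). q.e.d.

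If the right-hand sides are shifted as in Lemma 1, we apply Theorem 2 conditionally on $\beta$. The bound (8) then holds with probability at least $1-2\eta$, with the explicit $\Lambda$ of that lemma and without any constraint qualification.

## 5. Three Examples

Each bound below holds in the sense of Theorem 2(b) and is to be multiplied by $(T/\eta)^{O(1)}$. Recall that $\Lambda=1$ if $P=0$.

*Few negative eigenvalues.* Suppose the matrices $Q^p$ have $d\ge1$ negative eigenvalues in total, and take $D$ from (1). By Lemma 2(b), the number of convex programs is

$$
\bigl(2+\Lambda\|D\|\operatorname{diam}(S)/\sigma\bigr)^{O(d)}.
$$

For fixed $d$ this is polynomial in $\Lambda$, $1/\sigma$ and the scale of the data. The factor $\epsilon^{-d/2}$ of the worst-case algorithms is replaced by a power of $\log(1/\epsilon)$ whose exponent does not depend on $d$.

*Arbitrary matrices.* Take $D=\alpha I$ with $\alpha=\max_p\|Q^p\|$, and write $\sigma=\nu\alpha\operatorname{diam}(S)/\sqrt n$. Thus $\nu$ is the length of the noise vector relative to the variation of the gradients. Lemma 2(b) gives

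$$
(2+\Lambda/\nu)^{O(n)}.
$$

For fixed $\Lambda/\nu$ this is singly exponential, however many constraints there are.

*Dense problems.* Call an instance *dense* if $S\subseteq[0,1]^n$, $|Q^p_{ij}|\le1/n$, $|\bar c_j|\le1$ and $\sigma\le1$. In this scaling the quadratic and linear parts of the objective are both $O(n)$. The matrices may have full rank. With $D$ from (1),

$$
w(Y)\le\tfrac12\mathbb E\|Dg\|_1\le\tfrac12\sqrt n\,\|D\|_F\le\tfrac12\sqrt{n(P+1)}.
$$

By (4), the number of convex programs is

$$
\exp\Bigl(O\bigl(\Lambda\sqrt{n(P+1)}/\sigma\bigr)\Bigr). \tag{14}
$$

If the right-hand sides are shifted with the same relative size, $\tau=\sigma n$, then $\omega\le4n$ and Lemma 1 allows $\Lambda=1+15/(\sigma\eta)$. For fixed $\sigma$ and $\eta$, the bound (14) is then subexponential whenever $P=o(n)$.

REMARK. The rectangular method of [1] is exponential on the dense class, whichever rectangles it uses. Let $P=0$, $S=[0,1]^n$ and $\bar c=0$, and let $nQ^0$ be a symmetric Hadamard matrix. Fix $\sigma<1/4$. With probability tending to one, $f_0$ varies by at most $2\sqrt n+\sigma\|g\|_1\le\sigma n-1$ on $S$. At the center of a rectangle with side lengths $h_j$, the relaxation of [1] underestimates $f_0$ by $(\sum_jh_j)^2/(4n)$. So a rectangle can be discarded at tolerance 1 only if $\sum_jh_j\le2\sqrt\sigma\,n$. Its volume is then at most $(4\sigma)^{n/2}$, and at least $(4\sigma)^{-n/2}$ rectangles are needed.

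## 6. Lower Bounds

We first show that $\sqrt n$ in (14) cannot be replaced by a smaller power. The randomized exponential time hypothesis states that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{\delta N}$.

We use the following standard consequence of this hypothesis, obtained from sparsification [15], Dinur's PCP of quasi-linear size [10], and the linear reductions of [23]. There are constants $d,\alpha,C_0>0$ such that no randomized algorithm running in time $\exp(m/(\log m)^{C_0})$ finds, with probability at least $1/2$, a cut within $\alpha m$ of the maximum in every graph with $m$ vertices and degree at most $d$.

THEOREM 3. *Assume the randomized exponential time hypothesis and fix $\sigma\in(0,1]$. There is a constant $C$ such that no randomized algorithm running in time $\exp(\sqrt n/(\log n)^C)$ finds a 1-optimal solution, with probability at least $2/3$ over $g$ and its own coins, for every dense instance with $P=0$, $\bar c=0$ and $O(n)$ linear constraints.*

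*Proof.* Let $A$ be the adjacency matrix of a graph as above. Let $u^*\in\{\pm1\}^m$ describe a maximum cut, so that $u^*$ minimizes $u^TAu$ on $[-1,1]^m$.

Let $n$ be the least power of two with $\sqrt n\ge m(\log m)^2$. Take $m$ columns of the Sylvester Hadamard matrix of order $n$ that are orthogonal to the vector $\mathbf 1$ of ones. Multiply them by independent random signs, and call the resulting matrix $H$. For a large constant $C_1$, put $t=\lceil C_1\sqrt{m\log m}\,\rceil$ and

$$
S=[0,1]^n\cap\Bigl\{\tfrac12\mathbf 1+\frac{Hu}{2t}:u\in[-1,1]^m\Bigr\},\qquad Q^0=\frac{HAH^T}{nt}.
$$

On $S$ we have $u=2tH^Tx/n$, and $S$ is described by $O(n)$ linear constraints.

By Hoeffding's inequality, $\|Hu^*\|_\infty\le t$ with probability tending to one. Then $u^*$ corresponds to a point of $S$. Each entry of $HAH^T$ is a quadratic form in the random signs with zero diagonal, Frobenius norm at most $\sqrt{dm}$ and operator norm at most $d$. By the Hanson–Wright inequality [28], all entries are at most $t$ in absolute value with probability tending to one. Then the instance is dense.

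On $S$ we have $x^TQ^0x=n\,u^TAu/(4t^3)$. The term $\sigma g^Tx$ varies by at most $\|H^Tg\|_1/t$, which is at most $m\sqrt n/t$ with probability tending to one. So a 1-optimal solution gives a vector $u$ with

$$
u^TAu-u^{*T}Au^*\le\frac{4t^3}n\Bigl(1+\frac{m\sqrt n}t\Bigr)=O(m/\log m).
$$

Since $A$ has zero diagonal, we can round the coordinates of $u$ to $\pm1$ one at a time without increasing $u^TAu$. This gives a cut within $o(m)$ of the maximum. For $C=C_0+3$, the running time contradicts the statement preceding the theorem. q.e.d.

Our second bound is unconditional and applies to every rational polytope $Y$. It concerns the wider class described in the Remark of Section 2, with $P=0$, $D=I$ and $S=Y$. The device of hiding small wells in the objective is classical [22].

THEOREM 4. *There are absolute constants $\alpha,C>0$ with the following property. Let $Y/\sigma$ be a rational polytope of encoding length $N$, and suppose that*

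$$
\kappa:=\frac{\ln W(Y/\sigma)}{\ln(2+\operatorname{diam}(Y)/\sigma)}\ge C.
$$

*Then there are $\bar c$ and $\epsilon=\sigma^22^{-N^{O(1)}}$ such that the following holds for every randomized algorithm that is given $c=\bar c+\sigma g$ and evaluates $f$ and $\nabla f$ at no more than $e^{\alpha\kappa}$ points. For some differentiable $f$ with $f(x)+\|x\|^2$ convex, the algorithm finds an $\epsilon$-optimal solution of $\min_{x\in Y}(f(x)+c^Tx)$ with probability less than $1/2$.*

*Proof.* By rescaling we may assume $\sigma=1$. Let $\theta=1/1300$. For $y_0\in Y$ put

$$
K=\theta(Y-y_0),\qquad \Phi(g)=\max_{y\in K}\,(g^Ty-\|y\|^2/2).
$$

Choose $y_0$ to maximize $k=\mathbb E\,\Phi(g)$.

We first compare $k$ with $\kappa$. Let $r_*=\sqrt{1+k}$. For $y\in\theta Y$, let $K_y(r)$ be the part of $\theta Y-y$ within distance $r$ of 0. By the choice of $y_0$,

$$
w(K_y(r_*))\le k+r_*^2/2\le2r_*^2.
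$$

For $r\ge r_*$, convexity gives $(r_*/r)K_y(r)\subseteq K_y(r_*)$, so $w(K_y(r))\le2rr_*$. By Lemma 3(a), $K_y(r)$ is covered by $e^{O(1+k)}$ balls of radius $r/2$ centered in it. After $O(\ln(2+\operatorname{diam}Y))$ halvings, $\theta Y$ is covered by translates of sets $K_y(r_*)$. Each has Wills functional at most $e^{2r_*^2}$, by (4). Subadditivity and Lemma 2(a) now give $\kappa=O(1+k)$. It therefore suffices to treat algorithms with at most $2^{k/2}$ evaluations, for $k$ larger than an absolute constant.

Take $\bar c=-\theta y_0$. By symmetry of $g$ we may write $c=\bar c-g$. The function $\psi(x)=\theta\|x\|^2/2+c^Tx$ is minimized on $Y$ at $\hat x=y_0+\pi(g)/\theta$, where $\pi$ is the projection onto $K$. Let $J$ be the dimension of the face of $Y$ that has $\hat x$ in its relative interior.

We show that $J$ is large. Almost everywhere, the derivative of $\pi$ is an orthogonal projector of rank $J$; compare [19]. Stein's first and second order identities for Lipschitz maps [7] give

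$$
\mathbb EJ=\mathbb E\,g^T\pi,\qquad \mathbb E(g^T\pi-J)^2=\mathbb E\|\pi\|^2+\mathbb EJ .
$$

Since $0\in K$, we have $\|\pi\|^2\le g^T\pi$ and $\Phi\le g^T\pi\le2\Phi$. So the second expectation is at most $4k$. Also $\nabla\Phi=\pi$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Phi\le2k$. By Chebyshev's inequality, $J\ge k/2$ with probability at least $1-96/k$.

Scale the inequalities defining $Y$ to have unit normals. Call a point of $Y$ *$t$-clear* if each of its slacks is either zero or at least $t$. When $\hat x$ lies in the relative interior of a given face, it is the projection of $y_0+g/\theta$ onto the affine hull of that face. Each slack of this projection is zero, or a constant at least $2^{-N^{O(1)}}$, or a Gaussian variable with standard deviation at least $2^{-N^{O(1)}}$. There are at most $2^N$ faces. So for some $t=2^{-N^{O(1)}}$, the point $\hat x$ is $2t$-clear with probability at least $0.9$.

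Put $\rho=t/16$, and let $Z$ be a maximal set of $t$-clear points with mutual distances at least $2\rho$. Two $t$-clear points with different active constraints are at least $t$ apart. If $\hat x$ is $2t$-clear, the $J$-dimensional ball of radius $16\rho$ about $\hat x$ in its face consists of $t$-clear points. This ball is therefore covered by balls of radius $2\rho$ about points of $Z$ in the same face. Comparing volumes, at least $8^J$ such points lie within $18\rho$ of $\hat x$.

Mark each $z\in Z$ independently with probability $2^{-k}$, and put

$$
f(x)=\frac\theta2\|x\|^2-\frac{\rho^2}4\sum_{z\text{ marked}}\Bigl(1-\frac{\|x-z\|^2}{\rho^2}\Bigr)_+^2 .
$$

The wells occupy disjoint open balls. The gradient of $f$ is Lipschitz, and its Hessian is at least $-2I$ almost everywhere. So $f(x)+\|x\|^2$ is convex.

Suppose that $\hat x$ is $2t$-clear and $J\ge k/2$. With probability at least $1-\exp(-2^{k/2})$, one of the $8^J$ nearby points is marked. The objective value there is at most

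$$
\psi(\hat x)+\theta(18\rho)^2/2-\rho^2/4\le\psi(\hat x)-\rho^2/8 .
$$

With $\epsilon=\rho^2/16$, every $\epsilon$-optimal point then lies in a marked ball.

Finally, fix $c$ and the coins of the algorithm, and run it on $\theta\|x\|^2/2$. Its queries and its answer meet at most $2^{k/2}+1$ of the balls. Unless one of these is marked, the run on $f$ is identical and ends outside all marked balls. The probability of success is thus at most

$$
0.1+96/k+\exp(-2^{k/2})+(2^{k/2}+1)2^{-k}<1/2 .
$$

The marks are independent of $c$, so some fixed choice of marks satisfies the same bound. q.e.d.

## 7. Concluding Remarks

After a Gaussian perturbation of the costs, the near-optimal sets of a nonconvex quadratic program have, at every accuracy, a complexity bounded in terms of the single set $Y/\sigma$. For stable instances this gives a branch and bound method that produces feasible points and whose number of subproblems depends on the dimension only through the intrinsic volumes of that set and the logarithm of the initial radius.

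The constants in our exponents are large, and we make no claim about practical performance. The dense bound (14) is subexponential only when $\sigma$ is well above $n^{-1/2}$. It does not cover the test problems of [1], whose linear terms are much smaller.

Two questions remain. One is whether the logarithm in the denominator of $\kappa$ can be removed, which would determine the oracle complexity up to a polynomial. The other is whether the factor $\Lambda$ in the exponent of (14) is necessary.

## References

1. Al-Khayyal, F. A., Larsen, C., and Van Voorhis, T. (1995), A Relaxation Method for Nonconvex Quadratically Constrained Quadratic Programs, *Journal of Global Optimization* **6**, 215–230.
2. Alonso-Gutiérrez, D., Hernández Cifre, M. A., and Yepes Nicolás, J. (2021), Further Inequalities for the (Generalized) Wills Functional, *Communications in Contemporary Mathematics* **23**, 2050011.
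3. Androulakis, I. P., Maranas, C. D., and Floudas, C. A. (1995), αBB: A Global Optimization Method for General Constrained Nonconvex Problems, *Journal of Global Optimization* **7**, 337–363.
4. Arora, S., Karger, D., and Karpinski, M. (1999), Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems, *Journal of Computer and System Sciences* **58**, 193–210.
5. Basu, S., Pollack, R., and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, Second Edition, Springer-Verlag, Berlin.
6. Beier, R. and Vöcking, B. (2006), Typical Properties of Winners and Losers in Discrete Optimization, *SIAM Journal on Computing* **35**, 855–881.
7. Bellec, P. C. and Zhang, C.-H. (2021), Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference, *Annals of Statistics* **49**, 1864–1903.
8. Del Pia, A. (2026), Rational Jacobi Rotations and the Complexity of Approximating Mixed Integer Quadratic Programming, arXiv:2607.29386.
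9. Dey, S. S., Dubey, Y., and Molinaro, M. (2023), Branch-and-Bound Solves Random Binary IPs in Poly(n)-Time, *Mathematical Programming* **200**, 569–587.
10. Dinur, I. (2007), The PCP Theorem by Gap Amplification, *Journal of the ACM* **54**, Article 12.
11. Du, K. and Kearfott, R. B. (1994), The Cluster Problem in Multivariate Global Optimization, *Journal of Global Optimization* **5**, 253–265.
12. Eldan, R. (2018), Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations, *Geometric and Functional Analysis* **28**, 1548–1596.
13. Friedlander, M. P. (2026), Smoothed Analysis of Stability Radii over 0/1 Polytopes, arXiv:2611.01584.
14. Hadwiger, H. (1975), Das Wills'sche Funktional, *Monatshefte für Mathematik* **79**, 213–221.
15. Impagliazzo, R., Paturi, R., and Zane, F. (2001), Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* **63**, 512–530.
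16. Kelner, J. A. and Nikolova, E. (2007), On the Hardness and Smoothed Complexity of Quasi-Concave Minimization, *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 472–482.
17. Marks, B. R. and Wright, G. P. (1978), A General Inner Approximation Algorithm for Nonconvex Mathematical Programs, *Operations Research* **26**, 681–683.
18. McMullen, P. (1991), Inequalities Between Intrinsic Volumes, *Monatshefte für Mathematik* **111**, 47–53.
19. Meyer, M. and Woodroofe, M. (2000), On the Degrees of Freedom in Shape-Restricted Regression, *Annals of Statistics* **28**, 1083–1104.
20. Minty, G. J. (1962), Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal* **29**, 341–346.
21. Mourtada, J. (2023), Universal Coding, Intrinsic Volumes, and Metric Complexity, arXiv:2303.07279.
22. Nemirovsky, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
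23. Papadimitriou, C. H. and Yannakakis, M. (1991), Optimization, Approximation, and Complexity Classes, *Journal of Computer and System Sciences* **43**, 425–440.
24. Pardalos, P. M. and Vavasis, S. A. (1991), Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *Journal of Global Optimization* **1**, 15–22.
25. Spielman, D. A. and Teng, S.-H. (2004), Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *Journal of the ACM* **51**, 385–463.
26. Tuy, H. and Hoai-Phuong, N. T. (2007), A Robust Algorithm for Quadratic Optimization under Quadratic Constraints, *Journal of Global Optimization* **37**, 557–569.
27. Vavasis, S. A. (1992), Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming* **57**, 279–311.
28. Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press, Cambridge.
29. Vitale, R. A. (1996), The Wills Functional and Gaussian Processes, *Annals of Probability* **24**, 2172–2178.
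30. Wechsung, A., Schaber, S. D., and Barton, P. I. (2014), The Cluster Problem Revisited, *Journal of Global Optimization* **58**, 429–438.
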